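# Approximate Bayesian computation with surrogate posteriors is exact with finitely many components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate Bayesian computation (ABC) with surrogate posteriors compares two data sets through their posteriors under a Gaussian mixture with $K$ components, fitted to $N$ simulations. Forbes, Nguyen, Nguyen and Arbel gave a convergence theorem for this scheme in which the tolerance tends to zero and $K$ and $N$ tend to infinity. Its assumptions exclude the Gaussian surrogate that the algorithm uses. We show that for this surrogate neither $K$ nor $N$ has to grow. Let the parameter have dimension $\ell$ and the data dimension $d$, and let $K(\ell+1)\ge d+2$. For every model with posterior densities, the ABC quasi-posterior then converges almost surely to the true posterior, in mean total variation, as the tolerance alone tends to zero. This holds for randomly started EM iterates and, for continuous data, for every local maximizer of the likelihood, once $N$ exceeds about twice the number of mixture parameters. The condition on $K$ is optimal for $d>\ell$. We also give rates in the tolerance, an explicit bound that is uniform in $K$ and $N$, and a smaller threshold for data of low intrinsic dimension.

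**Keywords.** Approximate Bayesian computation, surrogate posteriors, Gaussian mixtures, sufficiency, EM algorithm, transversality.

## 1 Introduction

Rejection ABC draws parameters $\theta\in\mathbb R^\ell$ from a prior, simulates data $z\in\mathbb R^d$, and keeps the parameters whose data resemble the observation $y$. Forbes et al. (2021) proposed to measure resemblance through a learned approximation $p(\cdot\mid y)$ of the posterior. Given a distance $D$ between densities and a tolerance $\epsilon>0$, the retained parameters have density

$$
q_\epsilon(\theta\mid y)=\frac{1}{m(\mathcal A_{\epsilon,y})}\int_{\mathcal A_{\epsilon,y}}\pi(\theta\mid z)\,m(dz),\qquad 
\mathcal A_{\epsilon,y}=\{z\in\mathcal Y: D(p(\cdot\mid y),p(\cdot\mid z))\le\epsilon\}. \tag{1}
$$

Here $\pi(\cdot\mid z)$ is the true posterior, $m$ is the marginal law of the data and $\mathcal Y$ is its support. Their algorithm obtains $p$ from a Gaussian locally linear mapping (GLLiM; Deleforge et al., 2015). It takes for $D$ the $L_2$ distance or the mixture Wasserstein distance $\mathrm{MW}_2$.

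Their main result, Theorem 2, assumes that

- the parameter and data spaces are compact;
- the components are bounded above and below, and are log-Lipschitz in a bounded parameter;
- the true joint density is a mixture of these components, with a continuous posterior;
- the surrogate is a global maximum likelihood estimate.

It states that the Hellinger distance from $q_\epsilon$ to the posterior tends to zero, in measure in $y$ and in probability, as $\epsilon\to0$, $K\to\infty$ and $N\to\infty$. No rate is given, and the authors point out that GLLiM does not meet the assumptions.

We prove convergence for GLLiM itself, without these four assumptions and without the limits in $K$ and $N$. The number of components that is needed is exactly

$$
K^*=\begin{cases}1,& d\le \ell,\\ \left\lceil \dfrac{d+2}{\ell+1}\right\rceil,& d>\ell.\end{cases} \tag{2}
$$

The reason is that the surrogate need not be close to the posterior. It only has to determine it. We show that a fitted GLLiM with $K\ge K^*$ does so with probability one, even at a poor local maximum of the likelihood.

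Section 2 reviews earlier work and Section 3 describes the surrogate and its estimation. The results are stated in Section 4, discussed in Section 5 and proved in Section 6.

## 2 Related work

Surrogate posteriors extend the learned summaries of Fearnhead and Prangle (2012). Häggström et al. (2024) and Picchini (2026) use GLLiM in sequential schemes that replace the ABC step by other corrections. Hoffmann and Onnela (2022) relate several criteria for learning approximately sufficient summaries. Li and Tang (2026) prove an oracle inequality for jointly learned neural summaries and posteriors, with errors that decrease with the training size. We know of no earlier result showing that a fitted mixture surrogate of fixed size loses no information, for a general model and a finite training set. For a given sufficient statistic, the bias of order $\epsilon^2$ is known (Barber et al., 2015).

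Our proofs borrow several ideas. Almost every linear perturbation of a Lipschitz map into $\mathbb R^r$ is injective off a null set when the measure has dimension below $r$. This is due to Barański et al. (2020), following Alberti et al. (2019), and we reprove the case that we need. It concerns almost every parameter, whereas our parameter is chosen by the data among the solutions of transcendental equations, whose number can be arbitrarily large (Améndola et al., 2015). The main work is to show that these solutions avoid the exceptional set.

Genericity results of this kind were obtained for the nonparametric maximum likelihood estimate of Gaussian location mixtures by Polyanskiy and Sellke (2025) and Gupta and Mukherjee (2026). We need one for stationary points with free covariances, and for data $y$ that may have no density. We use the dimension count behind the "$2r+1$ experiments" theorem of Sontag (2002) and the component splitting of Fukumizu et al. (2002). The use of analyticity to carry generic injectivity through training appears, for gradient descent, in Nikolaou et al. (2025). The covering argument for ball averages is that of Aldaz (2019).

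## 3 Gaussian mixture surrogates and their estimation

Write $x=(\theta,y)$, $[K]=\{1,\dots,K\}$, and $|\cdot|$ for the Euclidean norm. In each GLLiM component, $\theta$ is Gaussian and $y$ is an affine function of $\theta$ plus Gaussian noise. Each component has its own noise covariance, which is full, diagonal or isotropic. Let $\mathcal L$ be, accordingly, the space of symmetric, diagonal or scalar $d\times d$ matrices. Let $T$ be the vector space of polynomials

$$
t(\theta,y)=-\tfrac12\theta^\top\Lambda\theta+\theta^\top(By+\beta)+Q(y),\qquad Q(y)=-\tfrac12y^\top Hy+a^\top y+\gamma,
$$

with $\Lambda$ symmetric and $H\in\mathcal L$. Since $H$ is the inverse noise covariance, the weighted GLLiM components are exactly the functions $e^t$ with $t\in T$ having a negative definite quadratic part.

Let $\Phi\subset T^K$ be the open convex set of $K$-tuples $\phi=(t_1,\dots,t_K)$ of such polynomials. Put $P=K\dim T$ and $g_\phi=\sum_k e^{t_k}$. The surrogate posterior is

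$$
p(\theta\mid y)=\frac{g_\phi(\theta,y)}{\int g_\phi(\theta',y)\,d\theta'}=\sum_{k=1}^K\eta_k(y)\,\mathcal N(\theta;A_ky+b_k,\Sigma_k),
$$

where $\Sigma_k=\Lambda_k^{-1}$, $A_k=\Sigma_kB_k$, $b_k=\Sigma_k\beta_k$ and $\eta_k(y)>0$. It depends on $y$ only through

$$
S_\phi(y)=\Big((B_ky+\beta_k)_{k\le K},\ (Q_k(y)-Q_K(y))_{k<K}\Big)\in\mathbb R^r,\qquad r=K(\ell+1)-1. \tag{3}
$$

Formula (3) makes sense for every $\phi\in T^K$ and is linear in $\phi$. One checks from (2) that $K\ge K^*$ if and only if $r>d$ or $K\ell\ge d$.

For Gaussian mixtures $\sum_k\eta_kf_k$ and $\sum_l\eta'_lf'_l$, the quantity $\mathrm{MW}_2^2$ is the minimum of $\sum_{k,l}w_{kl}W_2^2(f_k,f'_l)$ over couplings $w$ of $\eta$ and $\eta'$. Here $W_2$ is the Wasserstein distance. Then $\mathrm{MW}_2$ is a metric and $W_2\le\mathrm{MW}_2$ (Delon and Desolneux, 2020).

Let $x_n=(\theta_n,y_n)$, $n\ge1$, be independent draws from the joint law $\pi$, and set

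$$
L(\phi)=\sum_{n=1}^N\log g_\phi(x_n)-N\int g_\phi(x)\,dx. \tag{4}
$$

Stationarity under rescaling of $g_\phi$ forces $\int g_\phi=1$. The stationary points and local maximizers of $L$ on $\Phi$ are therefore those of the usual log-likelihood with positive weights. We call $\phi\in\Phi$ a **fit** if it is one of the following:

- **(F1)** a stationary point of $L$ with $\Sigma_1,\dots,\Sigma_K$ pairwise distinct;
- **(F2)** when $m$ has a Lebesgue density, any local maximizer of $L$;
- **(F3)** any iterate of the EM algorithm, run from a random initial value whose conditional law given the training set has a density.

In (F3), one run is given for each $(K,N)$ and the stopping rule is arbitrary. For the training sizes considered below, these iterates exist almost surely, even when the likelihood is unbounded.

Finally, let $N_0(K)$ be the least $N$ such that every polynomial of degree at most two that is not identically zero on $\mathcal Y$ is nonzero at $y_n$ for at least $2P+1$ indices $n\le N$. By Lemma 1, $N_0(K)$ is almost surely finite, with an exponential tail. If $m$ has a density, then almost surely

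$$
N_0(K)\le 2P+\tfrac12(d+1)(d+2). \tag{5}
$$

## 4 Theoretical properties

We assume the following throughout.

- **(A1)** The posteriors have Lebesgue densities. We fix a jointly measurable version $\pi(\theta\mid y)$, $y\in\mathcal Y$.
- **(A2)** The set $\mathcal Y$ is not contained in an affine hyperplane.

Assumption (A2) is a normalization: it is achieved by deleting redundant coordinates of $y$ before fitting. The law $m$ may be continuous, discrete or singular. Define

$$
e_\epsilon(y)=\|q_\epsilon(\cdot\mid y)-\pi(\cdot\mid y)\|_1,\qquad 
\omega_y(h)=\sup_{z\in\mathcal Y,\ |z-y|\le h}\|\pi(\cdot\mid z)-\pi(\cdot\mid y)\|_1 .
$$

### 4.1 Convergence of the ABC quasi-posterior for fixed $K$ and $N$

**Theorem 1.** *Under (A1)–(A2), each of the following holds with probability one, simultaneously for all $K$ as indicated, all $N\ge N_0(K)$ and all fits.*

*(a) Let $D$ be $L_2$ or $\mathrm{MW}_2$. Suppose that $K\ge K^*$, or that $m$ is carried by a Borel set of zero $r$-dimensional Hausdorff measure. Then*

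$$
\lim_{\epsilon\to0}\int e_\epsilon(y)\,m(dy)=0 .
$$

*(b) Fix any $y\in\mathcal Y$ and let $K\ge K^*$. If $D$ is $L_2$ or $\mathrm{MW}_2$, there is a constant $C$, depending on $y$ and the fit, such that $e_\epsilon(y)\le\omega_y(C\epsilon)$ for all small $\epsilon$. If $\mathcal Y$ is compact and $\omega_y(0+)=0$, then $e_\epsilon(y)\to0$ for every metric $D$ such that $z\mapsto D(p(\cdot\mid y),p(\cdot\mid z))$ is continuous.*

*(c) Fix $y\in\mathcal Y$, and let $K\ge K^*$ and $D=L_2$. Suppose that $\pi$ has a joint density, that $z\mapsto\pi(\cdot,z)\in L^1(\mathbb R^\ell)$ is $C^2$ near $y$, and that $\pi(\cdot,y)$ is a positive multiple of $\pi(\cdot\mid y)$. Then $e_\epsilon(y)=O(\epsilon^2)$ and $m(\mathcal A_{\epsilon,y})\asymp\epsilon^d$.*

*(d) Let $K\ell\ge d$ and $D=\mathrm{MW}_2$. Put*

$$
\Delta=\min_{k\ne l}W_2\big(\mathcal N(0,\Sigma_k),\mathcal N(0,\Sigma_l)\big),\qquad G(y)=\sum_k\eta_k(y)A_k^\top A_k,
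$$

*with $\Delta=\infty$ if $K=1$. Then $\Delta>0$ and $G(y)$ is positive definite. For all $y\in\mathcal Y$ and $h>0$,*

$$
0<\epsilon\le\min\Big\{\tfrac12\Delta\min_k\eta_k(y)^{1/2},\ h\,\lambda_{\min}(G(y))^{1/2}\Big\}\quad\Longrightarrow\quad e_\epsilon(y)\le\omega_y(h). \tag{6}
$$

The squared Hellinger distance is at most $e_\epsilon$. Part (a) thus gives Hellinger convergence in any finite measure $\lambda\ll m$, which is the mode of convergence in Forbes et al. (2021). It also shows that a single component suffices for discrete data.

The tolerance in (6) can be computed from the fit, and the resulting bound does not involve $K$ or $N$. For a continuous posterior on a compact space, $\sup_y\omega_y(h)\to0$ as $h\to0$. With this tolerance, convergence is then uniform in $y$, $K$, $N$ and the fit.

**Sketch of the proof of Theorem 1.** When the $\Sigma_k$ are distinct, the surrogate determines $S_\phi(y)$. Under the stated conditions, $S_\phi$ is essentially injective for $\phi$ outside a null set. Proposition 1 shows that fits avoid this set. For stationary points, the reason is that moving $\theta_1,\dots,\theta_N$ with the $y_n$ held fixed perturbs the likelihood equations in every direction that affects the surrogate, while $L$ is strictly concave in the other directions. It remains to control averages over $D$-balls. The full proof is in Section 6.1.

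**Remark 1 (quantile thresholds).** Take $y$ and $K$ as in (b), with $D=L_2$ or $\mathrm{MW}_2$. Suppose that the $k_M$ closest of $M$ new simulations are retained, with $k_M/M\to0$. The largest retained distance $\epsilon_M$ tends to zero almost surely, since $m(\mathcal A_{\epsilon,y})>0$ for all $\epsilon$. Given the simulated data, the retained parameters are independent. By (10) below, for large $M$ each has a law within $L^1$ distance $\omega_y(C\epsilon_M)$ of the posterior.

**Remark 2 (order of the limits).** In Theorem 1, the tolerance needed for a given accuracy depends on the fit. For a general metric this is unavoidable, even under the assumptions of Forbes et al. (2021).

On $[-1,1]^2$, take the components $f_u=\frac14\{1+\theta y/4+u(\theta^2-1/3)\}$, $|u|\le1/2$, and let $\pi=f_0$. The family is closed under mixing. For every $K$, the maximum likelihood density is $f_{\hat u}$, where $\hat u\ne0$ almost surely and $\hat u\to0$ in probability. Represent the conditional $f_u(\cdot\mid y)$ by the point $(u,uy,y\mathbf 1_{\{u=0\}})$, and let $D$ be the Euclidean distance between such points. This is a metric, continuous in $y$. For fixed $\epsilon$, every simulation is accepted as soon as $2|\hat u|\le\epsilon$, and the quasi-posterior is then the prior. For arbitrary $D$, their Theorem 2 therefore cannot hold with the thresholds on $\epsilon$ and $N$ chosen independently.

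### 4.2 Optimality of the number of components

**Theorem 2.** *Assume (A1)–(A2), and that $y\mapsto\pi(\cdot\mid y)$ is injective on a set of full $m$-measure. Then*

$$
\inf_{D,\,\epsilon}\int e_\epsilon(y)\,m(dy)>0 \tag{7}
$$

*in each of the following cases, the infimum being over all distances and tolerances for which (1) is defined:*

*(a) for every $\phi\in\Phi$, if $m$ has a density with respect to the volume of a connected real analytic submanifold of $\mathbb R^d$ of dimension greater than $r$;*

*(b) almost surely for all $N\ge N_0(K)$ and all fits, if $m$ has a positive density on $\mathbb R^d$, $r=d$ and $K\ge2$.*

If $K<K^*$, then either $r<d$, or $r=d$ and $K\ge2$. So when $m$ has a positive density and distinct data have distinct posteriors, ABC with $L_2$ or $\mathrm{MW}_2$ converges to the posterior **if and only if $K\ge K^*$**. Such models exist for all $\ell$ and $d$. For example, take a Gaussian prior and let the $j$th coordinate of $y$ be the $j$th power of the first coordinate of $\theta$, plus independent standard Gaussian noise.

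The experiments of Forbes et al. (2021) have $d=10$ and $\ell=1,2,4$, for which $K^*=6,4,3$. They all satisfy $K\ell\ge d$. In all of them, (5) gives $N_0(K)<15{,}000$, while $N=10^5$.

## 5 Conclusion and perspectives

With about $d/(\ell+1)$ components and a finite training set, the ABC step removes all the error of the GLLiM surrogate as the tolerance vanishes. With fewer components it generally cannot.

Exactness comes from injectivity, so it does not remove the curse of dimensionality, as the acceptance probability in Theorem 1(c) shows. The constants depend on the fit and may be large, and the quality of the surrogate still matters at moderate tolerances. We have not treated general non-Gaussian components, covariances tied across components, or penalized and boundary-constrained estimates.

## 6 Proofs

Let $U\subset T^K$ be the subspace of those $v$ such that, for each $y\in\mathcal Y$, the polynomials $v_1(\cdot,y),\dots,v_K(\cdot,y)$ all equal the same constant. Equivalently, the $\Lambda$-parts of $v$ vanish and $S_v=0$ on $\mathcal Y$. By (A2), the $B$-parts of such a $v$ also vanish.

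Call a Borel set $Z\subset T^K$ **negligible** if it is Lebesgue null and $Z+U=Z$. Both theorems rest on the following result, proved in Section 6.3.2.

**Proposition 1.** *Let $Z$ be negligible. Almost surely, for all $N\ge N_0(K)$, every fit has pairwise distinct $\Sigma_k$ and lies outside $Z$.*

There are countably many values of $K$, so we fix one. We write $\mathbf B$ for the $K\ell\times d$ matrix obtained by stacking $B_1,\dots,B_K$.

### 6.1 Proof of Theorem 1

**Three negligible sets.** If $K\ell\ge d$, then $Z_0=\{\phi:\operatorname{rank}\mathbf B<d\}$ is negligible.

Next fix $y\in\mathcal Y$ and $j\in[d]$, and denote coordinates by superscripts. Let $c_j\in\mathbb R^r$ be the coefficient of the monomial $z^{(j)}$ in $S_\phi(z)$. By (3), $c_j$ can be varied freely while all other coefficients of $S_\phi$ are kept fixed. For $z^{(j)}\ne y^{(j)}$,

$$
S_\phi(z)-S_\phi(y)=(z^{(j)}-y^{(j)})\,(c_j-R_j(z)), \tag{8}
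$$

where $R_j$ is a rational map that does not depend on $c_j$.

Suppose that $r>d$. The $r$ coordinates of $R_j$ are rational functions of $d$ variables, so they are algebraically dependent. The image of $R_j$ thus lies in the zero set of a nonzero polynomial, which is closed and null. If $c_j$ is outside this set, (8) gives $|S_\phi(z)-S_\phi(y)|\ge\kappa_j|z^{(j)}-y^{(j)}|$ for all $z$, with $\kappa_j>0$. Applying Fubini's theorem for each $j$, we find that almost every $\phi$ admits $\kappa>0$ with

$$
|S_\phi(z)-S_\phi(y)|\ge\kappa|z-y|\quad\text{for all }z\in\mathcal Y. \tag{9}
$$

The set $Z_y$ where this fails is Borel and invariant under $U$, hence negligible.

Suppose instead that $m(E)=1$, where $E\subset\mathcal Y$ has zero $r$-dimensional Hausdorff measure. This includes the case $r>d$, with $E=\mathcal Y$. By inner regularity we may take $E$ to be $\sigma$-compact. Then

$$
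\mathcal E=\{(\phi,y)\in T^K\times E:\ S_\phi(z)=S_\phi(y)\text{ for some }z\in E\setminus\{y\}\}
$$

is $\sigma$-compact. By (8), $(\phi,y)\in\mathcal E$ implies $c_j\in R_j(E\cap\{z^{(j)}\ne y^{(j)}\})$ for some $j$. This image is Lebesgue null in $\mathbb R^r$, because $R_j$ is locally Lipschitz. So for each $y$ the section of $\mathcal E$ is null. By Fubini's theorem,

$$
Z_E=\{\phi:\ m\{y:(\phi,y)\in\mathcal E\}>0\}
$$

is negligible. Outside $Z_E$, the map $S_\phi$ is injective on a Borel set of full measure.

By Proposition 1, we may now assume that the fit has distinct $\Sigma_k$ and avoids whichever of $Z_0$, $Z_y$, $Z_E$ is relevant. The rest of the proof is deterministic. Write $S=S_\phi$, let $p_s$ be the surrogate corresponding to $S(y)=s$, and put $\rho(s,s')=D(p_s,p_{s'})$.

**Part (a).** Let $\nu$ be the image of $m$ under $S$. The map $S$ is injective on a Borel set of full measure, so its inverse there is Borel by the Lusin–Souslin theorem. Hence $\pi(\cdot\mid y)=\Pi(S(y))$ almost everywhere, for a Borel map $\Pi$ from $\mathbb R^r$ to the densities in $L^1$. The quasi-posterior is the $\nu$-average of $\Pi$ over the closed $\rho$-ball $\mathcal B(S(y),\epsilon)$.

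Fix a compact set $\mathcal C\subset\mathbb R^r$ and $\delta>0$. By Lusin's theorem, $\Pi$ is uniformly continuous on a compact set $\mathcal C'$ with $\nu(\mathcal C')\ge1-\delta$. By Lemma 4(i), $\|\Pi(s')-\Pi(s)\|_1\to0$ as $\epsilon\to0$, uniformly over $s\in\mathcal C\cap\mathcal C'$ and $s'\in\mathcal B(s,\epsilon)\cap\mathcal C'$. Therefore

$$
\int e_\epsilon\,dm\le2\nu(\mathcal C^c)+2\delta+o(1)+2\int_{\mathcal C}\frac{\nu(\mathcal B(s,\epsilon)\setminus\mathcal C')}{\nu(\mathcal B(s,\epsilon))}\,\nu(ds).
$$

The last integral equals

$$
\int_{\mathbb R^r\setminus\mathcal C'}\ \int_{\mathcal C\cap\mathcal B(s',\epsilon)}\frac{\nu(ds)}{\nu(\mathcal B(s,\epsilon))}\ \nu(ds').
$$

By Lemma 4(ii), $\mathcal C\cap\mathcal B(s',\epsilon)$ is covered by $M_{\mathcal C}$ Borel sets of $\rho$-diameter at most $\epsilon$. Such a set is contained in $\mathcal B(s,\epsilon)$ for each of its points $s$, so it contributes at most one to the inner integral. It follows that

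$$
\limsup_{\epsilon\to0}\int e_\epsilon\,dm\le2\nu(\mathcal C^c)+2(1+M_{\mathcal C})\delta .
$$

Let $\delta\to0$, and then let $\mathcal C$ increase to $\mathbb R^r$.

**Part (b).** Inequality (9) holds, because either $r>d$ and $\phi\notin Z_y$, or $K\ell\ge d$ and $\phi\notin Z_0$. For $L_2$ and $\mathrm{MW}_2$, Lemma 4(i) then gives

$$
\mathcal A_{\epsilon,y}\subset\{z:|z-y|\le C\epsilon\}\quad\text{for small }\epsilon. \tag{10}
$$

By (1), $e_\epsilon(y)\le\omega_y(C\epsilon)$.

For compact $\mathcal Y$ and a general continuous $D$, the sets $\mathcal A_{\epsilon,y}$ are nested compact neighbourhoods of $y$ in $\mathcal Y$. Their intersection is $\{y\}$, by (9) and the injectivity of $s\mapsto p_s$ (Lemma 4). Their diameters therefore tend to zero, and so does $e_\epsilon(y)$.

**Part (c).** The marginal density is positive near $y$, so $y$ is interior to $\mathcal Y$. By (9), the differential of $S$ at $y$ is injective. By Lemma 4, $s\mapsto p_s$ is a smooth immersion into $L^2$. Hence

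$$
\rho^2(S(y),S(y+v))=v^\top\mathsf Wv+O(|v|^3)
$$

with $\mathsf W$ positive definite. Together with (10), this places $\mathcal A_{\epsilon,y}-y$ between the two ellipsoids $\{v^\top\mathsf Wv\le\epsilon^2\pm C'\epsilon^3\}$. These have volume of order $\epsilon^d$, and their difference has volume $O(\epsilon^{d+1})$. The inner ellipsoid is symmetric, so the Lebesgue average of $v$ over $\mathcal A_{\epsilon,y}-y$ is $O(\epsilon^2)$. By Taylor's formula in $L^1$, the Lebesgue average of $\pi(\cdot,z)$ over $\mathcal A_{\epsilon,y}$ is $\pi(\cdot,y)+O(\epsilon^2)$. Integrating in $\theta$ and normalizing gives both claims.

**Part (d).** The $\Sigma_k$ are distinct, so $\Delta>0$. Since $\operatorname{rank}\mathbf B=d$ and $A_k=\Sigma_kB_k$, the matrix $G(y)$ is positive definite. For $z\in\mathcal A_{\epsilon,y}$, inequality (13) below gives

$$
\sum_k\eta_k(y)\min\{|A_k(z-y)|^2,\Delta^2\}\le\epsilon^2 .
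$$

The first bound on $\epsilon$ in (6) forces $|A_k(z-y)|<\Delta$ for all $k$. Thus $(z-y)^\top G(y)(z-y)\le\epsilon^2$, and the second bound gives $|z-y|\le h$. The claim follows from (1). ∎

### 6.2 Proof of Theorem 2

It suffices to show that $S=S_\phi$ is not injective on any Borel set of full $m$-measure. To see this, let $Y\sim m$ and let $Y'$ be a conditionally independent copy of $Y$ given $S(Y)$. Since $q_\epsilon(\cdot\mid y)$ is a function of $S(y)$, the triangle inequality gives

$$
\int e_\epsilon\,dm\ge\tfrac12\,\mathbb E\|\pi(\cdot\mid Y)-\pi(\cdot\mid Y')\|_1 .
$$

The right side does not depend on $D$ or $\epsilon$. If it were zero, we would have $Y=Y'$ almost surely. Then $Y$ would almost surely be a function of $S(Y)$, and $S$ would be injective on a set of full measure.

**Case (a).** On the submanifold, $S$ is analytic. Its differential has maximal rank on an open set of full volume, and this rank is less than the dimension. By the constant rank theorem, the open set is covered by countably many charts in which $S$ does not depend on the last coordinate. A set of full $m$-measure has positive volume in one of these charts. By Fubini's theorem, it contains two points that differ only in the last coordinate, and $S$ takes the same value at both.

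**Case (b).** Here $d=K\ell+K-1$. Let $Z$ be the set of $\phi$ such that either $\operatorname{rank}\mathbf B<K\ell$, or the map

$$
F_\infty(v)=\big(-\tfrac12v^\top(H_k-H_K)v\big)_{k<K}
$$

vanishes at a unit vector of $V=\ker\mathbf B$. This set is closed, and it is invariant under $U$ because $\mathcal Y=\mathbb R^d$.

To see that it is null, fix $\mathbf B$ of rank $K\ell$, so that $\dim V=K-1$. Replace $H_k$ by $H_k+\tau_kI$ for $k<K$. The new parameter lies in $Z$ only if $\tau/2$ is in the image under $F_\infty$ of the unit sphere of $V$, and that image is null in $\mathbb R^{K-1}$. So $Z$ is negligible, and by Proposition 1 we may assume $\phi\notin Z$. In particular, $|F_\infty(v)|\ge c|v|^2$ on $V$ for some $c>0$.

If the Jacobian determinant of $S$ vanishes identically, the argument of case (a) applies. Otherwise the image of $S$ has interior points, and by Sard's theorem there is $y$ such that $S(y)$ is a regular value. The points $z$ with $S(z)=S(y)$ have the form $y+v$, where $v\in V$ solves

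$$
F_\infty(v)+F_1(v)=0
$$

for a linear map $F_1:V\to\mathbb R^{K-1}$. All these zeros are regular.

Choose a nonzero regular value $w$ of $F_\infty|_V$. The maps $F_\infty+\tau F_1-(1-\tau)w$, $0\le\tau\le1$, have no zeros outside a fixed ball. By homotopy invariance of the Brouwer degree, the numbers of zeros at $\tau=0$ and $\tau=1$ have the same parity. At $\tau=0$ the zeros come in pairs $\pm v$. So the fibre of $S$ through $y$ has even cardinality, and contains a point $z\ne y$.

Both points are regular. There is therefore a diffeomorphism $\iota$ between disjoint neighbourhoods of $y$ and $z$ with $S\circ\iota=S$. A set of full $m$-measure has full Lebesgue measure, so it contains a pair $y'$, $\iota(y')$. ∎

### 6.3 Auxiliary results

#### 6.3.1 Polynomials and generic points

**Lemma 1.** *The variable $N_0(K)$ has an exponential tail, and (5) holds if $m$ has a density.*

*Proof.* Put $n_d=(d+1)(d+2)/2$. The restrictions to $\mathcal Y$ of polynomials of degree at most two form a space of dimension at most $n_d$. Evaluation at some $n_d$-tuple of points of $\mathcal Y$ is injective on this space, and this is an open condition on the tuple. Each successive block of $n_d$ draws therefore has this property with the same positive probability. After $2P+1$ such blocks we have $N\ge N_0(K)$, which gives the tail bound.

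Suppose that $m$ has a density. The evaluation determinant at $n_d$ points is a nonzero polynomial in these points. So almost surely no nonzero polynomial of degree at most two vanishes at $n_d$ of the $y_n$. This gives (5). ∎

**Lemma 2.** *Let $t_k,w_k$, $k\in[K]$, be real polynomials on $\mathbb R^p$, with $t_k-t_l$ nonconstant for $k\ne l$. If $\sum_kw_ke^{t_k}\equiv0$, then all the $w_k$ are zero.*

*Proof.* Suppose not, and discard the zero terms. Restrict to a line on which the remaining $w_k$ are nonzero and the differences $t_k-t_l$ are nonconstant. At one end of this line, one term dominates all the others, a contradiction. ∎

**Lemma 3** (after Sontag, 2002)**.** *Let $\Omega\subset\mathbb R^a$ be open and let $f_1,\dots,f_N$ be real analytic vector-valued maps on $\Omega\times\mathbb R^p$. For almost every $(\xi_1,\dots,\xi_N)\in\mathbb R^{Np}$ and every $\zeta\in\Omega$, at most $a$ indices $n$ satisfy both $f_n(\zeta,\xi_n)=0$ and $f_n(\zeta,\cdot)\not\equiv0$.*

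*Proof.* Fix a set $I$ of $a+1$ indices, and suppose that all of them satisfy both conditions. By analyticity, for each $n\in I$ there is a $\xi$-derivative $\tilde f_n$ of a coordinate of $f_n$, possibly of order zero, such that

$$
\tilde f_n(\zeta,\xi_n)=0,\qquad\nabla_\xi\tilde f_n(\zeta,\xi_n)\ne0 .
$$

There are countably many choices of $(\tilde f_n)_{n\in I}$. For each choice, these conditions define a submanifold of $\Omega\times\mathbb R^{(a+1)p}$ of dimension $(a+1)p-1$. Its projection to $\mathbb R^{(a+1)p}$ is null. ∎

#### 6.3.2 Proof of Proposition 1

Fix $N$. The exceptional events below are projections of Borel sets. They are thus universally measurable, and Fubini's theorem applies to them.

In Steps 1 and 3 we condition on values $y_1,\dots,y_N\in\mathcal Y$ for which $N\ge N_0(K)$. By (A1), $\boldsymbol\theta=(\theta_1,\dots,\theta_N)$ then has a Lebesgue density. Write

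$$
\alpha_k=e^{t_k}/g_\phi,\qquad h_{\phi,v}=\sum_kv_k\alpha_k\quad(v\in T^K).
$$

The gradient $F=\nabla_\phi L$ satisfies

$$
F\cdot v=\sum_nh_{\phi,v}(x_n)-N\sum_k\int v_ke^{t_k}. \tag{11}
$$

**Step 1: fits of type (F1).** Let $\Phi^\circ\subset\Phi$ be the open set on which the $\Lambda_k$ are distinct, and let $\phi\in\Phi^\circ$. If $h_{\phi,v}(\cdot,y)$ is a constant $c$, then $\sum_k(v_k(\cdot,y)-c)e^{t_k(\cdot,y)}\equiv0$. By Lemma 2, $v_k(\cdot,y)\equiv c$ for all $k$.

Now let $v\notin U$. Either some $\Lambda$-part of $v$ is nonzero, or some coordinate of $S_v$ is not identically zero on $\mathcal Y$. In both cases, by the definition of $N_0(K)$, the function $h_{\phi,v}(\cdot,y_n)$ is nonconstant for at least $2P+1$ indices $n$. Apply Lemma 3 with $\zeta=(\phi,v)$, $a=2P$ and $f_n(\zeta,\theta)=\nabla_\theta h_{\phi,v}(\theta,y_n)$. For almost every $\boldsymbol\theta$, all $\phi\in\Phi^\circ$ and all $v\in T^K$, we obtain

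$$
\nabla_\theta h_{\phi,v}(x_n)=0\text{ for all }n\quad\Longrightarrow\quad v\in U. \tag{12}
$$

Decompose $\phi=\psi+u$ with $\psi\in U^\perp$ and $u\in U$. We claim that (12) makes the partial differential $\partial_{(\boldsymbol\theta,u)}F$ surjective. Let $v$ be orthogonal to its range. Orthogonality to the range of $\partial_{\boldsymbol\theta}F$ gives $v\in U$, by (11) and (12). Orthogonality to the range of $\partial_uF$ then gives $\partial_\phi^2L(v,v)=0$. But for $v\in U$, each $\log g_{\phi+\tau v}(x_n)$ is affine in $\tau$, so

$$
\partial^2_\phi L(v,v)=-N\sum_k\int v_k^2e^{t_k}.
$$

Hence $v=0$, which proves the claim.

Let $\mathcal W$ be the set of $(\boldsymbol\theta,\phi)\in\mathbb R^{N\ell}\times\Phi^\circ$ at which $F=0$ and $\partial_{(\boldsymbol\theta,u)}F$ is surjective. It is a manifold of dimension $N\ell$. The projection $(\boldsymbol\theta,\phi)\mapsto\psi$ is a submersion on $\mathcal W$, since any variation of $\psi$ can be compensated by one of $(\boldsymbol\theta,u)$.

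We have $Z=Z'+U$ with $Z'$ null in $U^\perp$. So $\mathcal W\cap\{\phi\in Z\}$ is null in $\mathcal W$. A smooth map between manifolds of equal dimension sends null sets to null sets. The projection of $\mathcal W\cap\{\phi\in Z\}$ to $\mathbb R^{N\ell}$ is therefore null. Thus, for almost every $\boldsymbol\theta$, no stationary point lies in $\Phi^\circ\cap Z$.

**Step 2: fits of type (F2).** We show that almost surely every local maximizer is of type (F1). Now $X=(x_1,\dots,x_N)$ has a Lebesgue density, and $N\ge2P+1$.

Fix $K'\le K$ and put $P'=K'\dim T$. Parametrize the normalized $K'$-component mixtures by their free weights, means and precision matrices. Those with positive weights and pairwise distinct components form an open set $\Omega\subset\mathbb R^{P'-1}$. For $\zeta\in\Omega$, let $\sigma(\zeta,x)\in\mathbb R^{P'-1}$ be the score. Let $\xi(x)$ be the first coordinate of $\theta$, centred at its mean under the first component, and put $\chi=\alpha_1\xi^3$.

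A nontrivial linear combination of the $P'$ coordinates of $(\sigma,\chi)$ has the form $\sum_kw_k\alpha_k$, with polynomials $w_k$ that are not all zero. Indeed, a nonzero parameter direction gives a nonzero tuple of polynomials of degree at most two, while $\xi^3$ has degree three. By Lemma 2, the combination is not identically zero. It has mean zero under the mixture, so it is not constant.

Apply Lemma 3 to the $x$-gradients of these combinations, with $a=2P'-1<N$. For almost every $X$, the map

$$
\Xi(X,\zeta)=\sum_n(\sigma,\chi)(\zeta,x_n)\in\mathbb R^{P'}
$$

has a surjective $X$-differential at every $\zeta\in\Omega$. On the open set where this differential is surjective, each of the sets

$$
\{\Xi=0\},\qquad\Big\{\sum_n\sigma(\zeta,x_n)=0,\ \Lambda_k=\Lambda_l\Big\}\quad(k\ne l)
$$

is a manifold of dimension at most $N(\ell+d)-1$. Their projections to the data space are null. Thus, almost surely, for every $K'\le K$, every stationary point in $\Omega$ has distinct $\Lambda_k$ and satisfies $\sum_n\chi(\zeta,x_n)\ne0$.

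It remains to exclude a local maximizer $\phi$ with a repeated component. Say $e^{t_1}=af$ and $e^{t_2}=bf$, with $f$ a Gaussian density and $a,b>0$. Merging equal components gives a stationary point $\zeta\in\Omega$ for some $K'<K$, with first component $f$. For a polynomial $w$, put

$$
\Gamma(w)=\sum_nw(x_n)\frac{f(x_n)}{g_\phi(x_n)}-N\int wf .
$$

Stationarity gives $\Gamma=0$ on $T$. For $w\in T$ and $v=(bw,-aw,0,\dots,0)$,

$$
g_{\phi+\tau v}=g_\phi+\tfrac12\tau^2ab(a+b)fw^2+O(\tau^3),
$$

so $\partial_\phi^2L(v,v)=ab(a+b)\Gamma(w^2)$. Local maximality gives $\Gamma(w^2)\le0$.

Take $w=\xi+c\,\xi^2\in T$. Since $\Gamma(\xi^2)=0$, we get $2c\,\Gamma(\xi^3)+c^2\Gamma(\xi^4)\le0$ for every real $c$, and so $\Gamma(\xi^3)=0$. As $\int\xi^3f=0$, this says that $\sum_n\chi(\zeta,x_n)=0$, which has been excluded.

**Step 3: fits of type (F3).** Condition on the $y_n$ again. By (A2) and $N\ge N_0(K)$, they affinely span $\mathbb R^d$. Let $\mathcal O$ be the set of $\boldsymbol\theta$ for which the $x_n$ affinely span $\mathbb R^{\ell+d}$. This condition says that an $(N-d-1)\times\ell$ matrix, which is a surjective linear function of $\boldsymbol\theta$, has rank $\ell$. Since $N-d-1>\ell$, the set $\mathcal O$ is open, connected and of full measure.

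An EM step maps $\phi$ to $\phi'$, where $t'_k$ maximizes $\sum_n\alpha_k(x_n)t(x_n)-N\int e^t$. On $\mathcal O$ the weighted sample covariances are positive definite, so the maximizer exists and is unique. It is characterized by

$$
N\int w\,e^{t'_k}=\sum_nw(x_n)\alpha_k(x_n)\quad\text{for all }w\in T. \tag{EM}
$$

By the implicit function theorem, $\phi'$ is analytic in $(\boldsymbol\theta,\phi)$. The step is unchanged by rescaling $g_\phi$, so we may suppose that the initial value has a conditional density on $\Phi$.

For $j\ge1$, let $\Psi_j:\mathcal O\times\Phi\to T^K/U$ be the $j$th iterate modulo $U$. It suffices to find one point at which $\Psi_j$ is a submersion. By analyticity on a connected domain, it is then a submersion almost everywhere, so preimages of null sets are null. We apply this to the negligible set $Z\cup\bigcup_{k\ne l}\{\Lambda_k=\Lambda_l\}$.

Let $\hat t(\boldsymbol\theta)$ be the maximizer of $L$ for one component. Let $U_1$ be the space $U$ for $K=1$, and let $T_0$ consist of the $w\in T$ that vanish on $\mathbb R^\ell\times\mathcal Y$. Choose $\boldsymbol\theta^*\in\mathcal O$ such that (12) holds for $K=1$ and

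$$
w\in T,\quad w(x_n)=0\text{ for all }n\quad\Longrightarrow\quad w\in T_0 .
$$

Almost every $\boldsymbol\theta$ has this last property, by Lemma 3. Indeed, if $w\notin T_0$, then $w(\cdot,y_n)\not\equiv0$ for at least $2P+1$ indices. Let $\phi^*$ have all its components equal to $\hat t(\boldsymbol\theta^*)-\log K$. This is a fixed point of the EM step. We compute the range of the differential of $\Psi_j$ at $(\boldsymbol\theta^*,\phi^*)$.

*Variation of $\boldsymbol\theta$.* From $\phi^*$, every iterate has all its components equal to $\hat t(\boldsymbol\theta)-\log K$. For one component, differentiating $F(\boldsymbol\theta,\hat t(\boldsymbol\theta))=0$ gives $\partial_{\boldsymbol\theta}F=-\partial_tF\,\partial_{\boldsymbol\theta}\hat t$. The surjectivity in Step 1 therefore yields $\operatorname{ran}\partial_{\boldsymbol\theta}\hat t+U_1=T$. So the range contains every tuple $(w,\dots,w)$, modulo $U$.

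*Variation of $\phi$.* A direction $v$ with $\sum_kv_k=0$ changes $\alpha_k$ by $v_k/K$ to first order. By (EM), the differential of one step sends $v$ to $(Jv_1,\dots,Jv_K)$, where $J:T\to T$ is defined by

$$
\int w\,(Jw')\,e^{\hat t}=\frac1N\sum_nw(x_n)w'(x_n)\qquad(w,w'\in T).
$$

The image again sums to zero, so $j$ steps send $v$ to $(J^jv_k)_k$. The operator $J$ is self-adjoint in $L^2(e^{\hat t})$. Its kernel consists of the polynomials vanishing at all $x_n$, so it equals $T_0$. Hence $T=\operatorname{ran}J^j\oplus T_0$. Since $T_0^K\subset U$, the range contains every tuple with zero sum, modulo $U$.

Constant tuples and tuples with zero sum span $T^K$. So $\Psi_j$ is a submersion at $(\boldsymbol\theta^*,\phi^*)$. ∎

#### 6.3.3 Local geometry of the two distances

Fix pairwise distinct $\Sigma_k=\Lambda_k^{-1}$. For $s=(s_1,\dots,s_K,o_1,\dots,o_{K-1})\in\mathbb R^r$, with $s_k\in\mathbb R^\ell$ and $o_K=0$, we have

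$$
p_s(\theta)\propto\sum_k\exp\big(-\tfrac12\theta^\top\Lambda_k\theta+\theta^\top s_k+o_k\big).
$$

Its means are $\mu_k=\Sigma_ks_k$ and its weights are $\eta_k\propto(\det\Sigma_k)^{1/2}\exp(o_k+\frac12s_k^\top\Sigma_ks_k)$. The map $s\mapsto(\eta,\mu)$ is a diffeomorphism onto the product of the open simplex and $\mathbb R^{K\ell}$.

**Lemma 4.** *The map $s\mapsto p_s$ is an injective smooth immersion into $L^2$. For $D=L_2$ or $\mathrm{MW}_2$, the metric $\rho(s,s')=D(p_s,p_{s'})$ is continuous, and every compact set $\mathcal C\subset\mathbb R^r$ has the following properties.*

*(i) There are $c,\epsilon_0>0$ such that $|s-s'|\le c\,\rho(s,s')$ whenever $s\in\mathcal C$, $s'\in\mathbb R^r$ and $\rho(s,s')\le\epsilon_0$.*

*(ii) There is $M_{\mathcal C}$ such that, for all $\epsilon>0$, every subset of $\mathcal C$ of $\rho$-diameter at most $2\epsilon$ is covered by $M_{\mathcal C}$ Borel sets of $\rho$-diameter at most $\epsilon$.*

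*Proof.* We first show that vague convergence $p_{s^n}\to p_s$ implies $s^n\to s$. Every subsequence has a further subsequence along which the weights converge and each mean either converges or tends to infinity. The vague limit is then $\sum_{k\in I}\eta'_k\mathcal N(\mu'_k,\Sigma_k)$ for some $I\subset[K]$. Distinct Gaussian densities are linearly independent by Lemma 2. Since the $\Sigma_k$ are distinct and all $\eta_k>0$, we must have $I=[K]$, $\eta'=\eta$ and $\mu'=\mu$. This proves the claim, and with it injectivity.

Smoothness into $L^2$ follows from the Gaussian form. If the derivative of $p_s$ in a direction $\dot s$ vanishes, Lemma 2 shows that the polynomials $\theta^\top\dot s_k+\dot o_k$ all equal one constant. As $\dot o_K=0$, this gives $\dot s=0$. An injective smooth immersion is bi-Lipschitz on compact sets. Hence, on compact sets,

$$
L_2(p_s,p_{s'})\asymp|\eta-\eta'|+|\mu-\mu'| .
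$$

For $\mathrm{MW}_2$, transporting component $k$ to component $k$ costs $|\mu_k-\mu'_k|^2$ per unit mass. Transporting it to any other component costs at least $\Delta^2>0$. Therefore

$$
\mathrm{MW}_2^2(p_s,p_{s'})\ge\sum_k\eta_k\min\{|\mu_k-\mu'_k|^2,\Delta^2\}. \tag{13}
$$

Every coupling puts mass at least $\frac12\|\eta-\eta'\|_1$ off the diagonal, and some coupling puts exactly this mass there. On compact sets, the costs are bounded and the weights are bounded away from zero. Combining these facts with (13) gives, on compact sets,

$$
\mathrm{MW}_2^2(p_s,p_{s'})\asymp|\eta-\eta'|+|\mu-\mu'|^2 .
$$

The two equivalences imply continuity of $\rho$.

For (ii), a subset of $\mathcal C$ of diameter at most $2\epsilon$ lies in a box in the coordinates $(\eta,\mu)$. Its sides are $O(\epsilon)$, except that the $\eta$-sides are $O(\epsilon^2)$ for $\mathrm{MW}_2$. Cut each side into a fixed, sufficiently large number of equal parts, and intersect the resulting boxes with $\mathcal C$.

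For (i), note that convergence in either distance implies vague convergence. By the first paragraph and compactness of $\mathcal C$, there is $\epsilon_0$ such that $s\in\mathcal C$ and $\rho(s,s')\le\epsilon_0$ imply $|s-s'|\le1$. The equivalences, applied on the closed unit neighbourhood of $\mathcal C$, then give $|s-s'|\le c\,\rho(s,s')$. ∎
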